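# Exact Identifiability from Correlations: A Sharp Threshold for Recovering a Table from Its Marginals

Claude

*Autonomous unpublished manuscript*

## Abstract

Synthetic data generators often aim to reproduce the correlation matrix of a source table, in the hope of retaining its higher-order structure while hiding its records. We determine when such statistics identify a binary table exactly. Fix $k\ge2$, and consider a uniformly random table with $m$ rows and $n$ columns. We prove that its $k$-way marginals determine every entry, up to the order of the rows, with a sharp threshold at

$$m^*=\frac{k-1}{2\,k!}\,n^{k-1}\log_2 n .$$

Below the threshold, this remains true after arbitrary further binary columns are appended. Above it, an attacker who knows all but one attribute of a record learns almost nothing about the last. For means and pairwise correlations, the threshold is $\frac14 n\log_2 n$.

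## 1 Introduction

Synthetic data is meant to stand in for records that cannot be shared. The Generative Correlation Manifolds (GCM) method of d'Hondt, Punter and Papapetrou [1] does this by targeting the means, variances and correlation matrix of the source. Its authors observe that multipole correlations of every order are functions of this matrix. They propose the method for private data sharing, and ask whether mutual information and non-linear relationships can be preserved too.

Both aims depend on one question: **when do the low-order correlations of a table determine the table itself?** If they do, they fix every higher-order relationship, and they also expose every record.

This paper finds the threshold for random binary tables, for pairwise correlations and for marginals of every fixed order. The table is determined as soon as its marginals have room to encode it. Because the recovery is exact, it extends to arbitrary additional columns. For example, suppose a binary table of $m$ records contains $(4+\varepsilon)m/\log_2 m$ independent balanced features. Its means and correlation matrix then determine all its other columns, whatever interactions those columns have.

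## 2 Related Work

Earlier work falls into two groups.

**Reconstruction Attacks.** Dinur and Nissim [2] showed that accurate linear statistics reveal a secret column. Kasiviswanathan, Rudelson, Smith and Ullman [3] extended this to $k$-way marginals. Their attacker knows all the other columns, so the problem is linear, as in the coin-weighing problem of Erdős and Rényi [4]. Wang et al. [5] demonstrated attacks on published correlations between genetic variants.

**Matrix and Tensor Decomposition.** For $k=2$, Odlyzko's theorem on spans of sign vectors [6] gives uniqueness up to $m=(1-o(1))n$. Algorithms and thresholds are known for low-rank or sparse binary factors [7, 8, 9]. A factorization transition under noise is predicted for $m=\Theta(n)$ [10]. For $k\ge3$, generic complex components are identifiable below the generic rank, which is asymptotic to $n^{k-1}/k!$ [11]. Random sign components can be recovered in subexponential time at ranks approaching $n^{k-1}$ [12].

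**Our Contribution.** We prove exact uniqueness for every $k$, with the optimal constant and no auxiliary knowledge. The threshold exceeds the generic rank by a factor of order $\log n$.

The proof borrows several ideas: pinning [13], entropic sumset inequalities [14], differential inequalities for limiting entropies [15], a Halász-type bound [16], and the use of shattering to count subset sums [17]. The main new ingredients are an inequality relating the entropy of a new column to that of the existing rows, and a descent that turns approximate recovery into exact recovery.

## 3 The Challenge of Inverting Correlations

Encode binary features by $\pm1$. For a table $X$ and a set $S$ of columns, let

$$T_S(X)=\sum_{i=1}^m\prod_{j\in S}X_{ij}.$$

**Pairwise (2nd-Order) Correlation:** The sums with $|S|\le2$ carry the same information as the column means and the covariance matrix.

**Higher-Order Correlation:** The sums with $|S|\le k$ carry the same information as all contingency tables on $k$ columns. We call them the *$k$-way marginals*. We write $T_k(X)$ for the vector of sums with $|S|=k$.

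In a random table each sum fluctuates by about $\sqrt m$, so it holds about $\frac12\log_2m$ bits. Uniqueness therefore requires

$$mn\le(1+o(1))\binom nk\cdot\tfrac12\log_2m,$$

which gives the value $m^*$.

The difficulty is to show that this count is sufficient. Near $m^*$ there are far more unknowns than equations, so dimension arguments do not apply. The table has $mn$ random bits and $2^{mn}$ competitors, so a union bound over competitors has no randomness to spare.

## 4 Methodology: From Entropy to Exact Recovery

**Problem Formulation.** Let $X$ be uniform on $\{\pm1\}^{m\times n}$. Call a sign table *$k$-identifiable* if every sign table of the same size with the same $k$-way marginals is a row permutation of it.

**Objective.** Find the largest $m$ for which $X$ is $k$-identifiable with high probability, meaning with probability tending to one as $n\to\infty$.

**Intuition.** A new column brings $m$ unknown bits and, near the threshold, marginals that can hold $km$ bits. We show that the surplus reveals information about the old columns, in proportion to the uncertainty left in the rows. Following this effect as the table grows shows that uncertainty never accumulates.

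**Theoretical Foundation.** Our main result is the following.

**Theorem 1.** *Fix $k\ge2$ and $0<\varepsilon<1$.*

*(a) If $m\le(1-\varepsilon)m^*$, then with high probability $X$ is $k$-identifiable, and so is every table obtained by appending sign columns to $X$. The appended columns may depend on $X$ arbitrarily.*

*(b) If $m\ge(1+\varepsilon)m^*$, then with high probability $X$ is not $k$-identifiable. Moreover, its $k$-way marginals $T$ satisfy*

$$I(X_{11},\dots,X_{1n};T)=o(n),\qquad I(X_{1n};T\mid X_{11},\dots,X_{1,n-1})=o(1).$$

*Proof.* We first show that the marginals leave only $o(mn)$ bits of uncertainty. We deduce that every competing table nearly copies $X$, up to the order and signs of its rows. We then halve the number of differing entries repeatedly, and remove the last ones by a rank argument. Part (b) follows from the entropy estimate. Appendix A gives the full proof. ∎

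**Process.** The corresponding attack has three steps.

1. *Extract*: Compute the integers $T_S$ from the release.
2. *Search*: Find any sign table with these sums.
3. *Output*: Return its rows. Under (a), they are exactly the source records.

**Computational Complexity.** Exhaustive search takes exponential time, and we claim no efficient algorithm. For $k\ge3$ there is evidence that recovery is computationally hard once $m\gg n^{k/2}$ [18].

## 5 Use Cases and Applications

- **Auditing Synthetic Data:** Under (a) with $k=2$, any release that gives the first and second moments to within less than $1/(2m)$ determines the source. This includes every real-valued synthetic table that meets the exact objective of GCM.
- **Higher-Order Fidelity:** In the same range, pairwise statistics fix all mutual informations and non-linear interactions. A binary synthetic table of the same size that matches those statistics is a reordering of the source.
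- **Publishing Contingency Tables:** For random tables, exact $k$-way marginals pass from disclosing every record to hiding individual attributes within a factor $1+o(1)$ in the number of records.

## 6 Call for Collaboration

Three questions remain open here.

- **Other Populations:** Part (a) needs $n$ independent balanced columns. What replaces $m^*$ when all columns are strongly dependent?
- **The Critical Window:** What is the second-order term of the threshold?
- **Efficient Attacks:** For $k=2$, how many records can be recovered in polynomial time?

## 7 Conclusion

Low-order correlations determine a random binary table exactly, up to the limit allowed by counting. Below that limit they fix all higher-order structure, including that of arbitrary appended columns. A release that preserves them exactly then gives no protection against an attacker with unlimited computation.

## Appendix A. Formal Proof: The Threshold for Exact Identifiability

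### A.1 Theorem

We prove Theorem 1. A table that is not identifiable stays so when rows are added. For (a) we may therefore take $m=\lfloor(1-\varepsilon)m^*\rfloor$. We choose a small constant $\eta>0$, then a large integer $\Lambda_0$, and then let $n\to\infty$.

### A.2 Definitions

- Logarithms have base 2, and $h$ is binary entropy. Put $b=\frac{k-1}2\log n$, so that $m^*n\sim b\binom nk$.
- We write $\|\theta\|$ for the distance to the nearest integer, and $\chi(\theta)=e^{2\pi i\theta}$. The *weight* $|u|$ of a vector is its number of nonzero entries.
- The *deficiency* of an array of $t$ random signs is $t$ minus its entropy. Conditional deficiency is defined in the same way.
- A *matching* is a signed permutation $\pi$ of rows. The *flips* of $Y$ under $\pi$ are the positions where $\pi Y$ differs from $X$.
- For a table $X$ and a family $\mathcal S$ of $(k-1)$-sets of columns, define the linear map
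$$\Phi(u)=\Big(\sum_iu_i\prod_{j\in S}X_{ij}\Big)_{S\in\mathcal S}.$$
We write $\Phi_X$ when $\mathcal S$ contains all $(k-1)$-sets.

Let $X_W$ be the restriction of $X$ to a set $W$ of columns. If $T_k(X)=T_k(Y)$, and $x,y$ are corresponding columns outside $W$, then

$$\Phi_{X_W}(x)=\Phi_{Y_W}(y).\tag{1}$$

We use the following known facts.

- **(F1)** A random vector in $\{0,\pm2\}^t$ of expected weight $s$ has entropy at most $t\,h(s/t)+s$.
- **(F2)** If $x\in\{\pm1\}^t$ has deficiency at most $\delta t$ given $Z$, it can be coupled to a uniform $u$, independent of $Z$, with $\mathbb E|u-x|\le\sqrt\delta\,t$ [19].
- **(F3)** A $\pm1$-valued function on the cube with Fourier weight at least $1-\delta$ in degree one agrees with some signed coordinate except with probability $O(\delta)$ [20].
- **(F4)** Let $0<\delta<1/2$ and $\tau\le\delta/4$. If $\|t\alpha\|\le\tau$ for at least $\delta K$ integers $t\in[1,K]$, then $\|q\alpha\|=O_\delta(\tau/K)$ for some positive integer $q=O_\delta(1)$ [21, Lemma 3.2].
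- **(F5)** A subset of $\{0,1\}^m$ that shatters no set of more than $D$ coordinates has at most $(3m/D)^D$ elements, read as $1$ for $D=0$. This is the Sauer–Shelah lemma.

### A.3 Lemmas

**Lemma 1 (Biased polynomials).** *For $d\ge1$ and $\delta,\gamma>0$ there are a constant $C$ and a positive integer $D$ with the following property. If a real multilinear polynomial $p$ of degree at most $d$ in $n$ uniform signs satisfies $|\mathbb E\chi(p)|\ge\delta$, then its coefficients satisfy $\|Dp_S\|\le Cn^{-d/2}$ for all but $\gamma n^d$ sets $S$ of size $d$.*

*Proof.* We may assume that $n$ is large. For $d=1$, the hypothesis says that $\prod_j|\cos2\pi p_j|\ge\delta$. Hence $\sum_j\|2p_j\|^2=O_\delta(1)$, and Markov's inequality gives the claim.

For $d>1$, split the variables into halves $y,z$, and let $y'$ be an independent copy of $y$. By Cauchy–Schwarz, with probability at least $\delta^2/2$ over $(y,y')$,

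$$|\mathbb E_z\chi(p(y,z)-p(y',z))|\ge\delta^2/2.$$

This difference has degree at most $d-1$ in $z$. Its coefficient at a $(d-1)$-set $S'$ is $\sum_j(y_j-y'_j)p_{S'\cup\{j\}}$.

Apply the induction hypothesis with a small $\gamma_1$, obtaining $C_1,D_1$, and average over $(y,y')$. For all but $2\gamma_1n^{d-1}$ sets $S'$,

$$\Pr\Big[\big\|\textstyle\sum_j(y_j-y_j')\alpha_j\big\|\le\tau\Big]\ge\delta^2/4,\qquad \alpha_j=D_1p_{S'\cup\{j\}},\quad\tau=C_1n^{-(d-1)/2}.$$

Fix such an $S'$, and put $K=\lfloor1/(2\tau)\rfloor$. The Fejér kernel $\sum_{|t|<K}(1-|t|/K)\chi(t\theta)$ is nonnegative, and is at least $K/3$ when $\|\theta\|\le\tau$. Taking its expectation gives

$$\sum_{|t|<K}\prod_j\cos^2(2\pi t\alpha_j)\ge\delta^2K/12.$$

Thus $\sum_j\|2t\alpha_j\|^2=O(1)$ for $\Omega(K)$ values $t\in[1,K]$. All but $\gamma_1n$ indices $j$ then have $\|2t\alpha_j\|=O(n^{-1/2})$ for at least half of these values. For each such $j$, (F4) gives $\|2q\alpha_j\|=O(n^{-d/2})$ for some bounded $q$.

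Let $D$ be $2D_1$ times a common multiple of the possible $q$. At most $3\gamma_1n^d$ of the sets with exactly one element in the first half violate the conclusion. Every $d$-set has this form for a constant fraction of the splits, and the constants do not depend on the split. Taking $\gamma_1$ small finishes the proof. ∎

**Lemma 2 (Dense vectors).** *Consider a uniform table with $m=\Theta(n^{k-1}\log n)$ rows and $\Theta(n)$ columns, and a family $\mathcal S$ of size $N=\Theta(n^{k-1})$. Fix $K,\beta,\gamma>0$.*

*(i) Uniformly over integer vectors $u\in[-K,K]^m$ with $|u|\ge\beta m$, we have $\Pr[\Phi u=0]\le2^{-(1-o(1))bN}$.*

*(ii) If a random integer vector $u\in[-K,K]^m$ is independent of the table and takes at most $2^{(1-\gamma)bN}$ values, then $H(u\mid\Phi u,\text{table})=o(m)$.*

*Proof.* (i) Some nonzero integer occurs at least $\beta m/(2K)$ times in $u$. Multiplication by this integer preserves the uniform measure on $(\mathbb R/\mathbb Z)^{\mathcal S}$. Fourier inversion therefore bounds the probability by

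$$\int|\mathbb E\chi(p_\theta)|^{\beta m/(2K)}\,d\theta,$$

where $p_\theta$ is the polynomial with coefficients $\theta$.

Choose a constant $\delta$ with $\delta^{\beta m/(2K)}\le2^{-bN}$. For every fixed $\gamma'>0$, Lemma 1 shows that the set where $|\mathbb E\chi(p_\theta)|\ge\delta$ has measure at most $2^N\,O(n^{-(k-1)/2})^{(1-\gamma')N}$. This is $2^{-(1-\gamma'-o(1))bN}$.

(ii) Apply (i) to differences and take a union bound. With high probability, every possible value of $u$ with the observed image differs from $u$ in fewer than $\beta m$ entries. The conditional entropy is thus at most $(h(\beta)+\beta\log(2K+1)+o(1))m$. Let $\beta\to0$. ∎

**Lemma 3 (Vectors of any weight).** *Fix $d\ge1$. Let $X$ be uniform with $n_0$ columns, where $n_0$ is large. Let $u$ be an integer vector of weight $s\ge1$, and put $r=\min(s,n_0^{d-1})$. Then*

$$\Pr\Big[\sum_iu_i\prod_{j\in S}X_{ij}=0\text{ for all }|S|=d\Big]\le2^{-\Omega(n_0r\log(2s/r))}.$$

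*Proof.* Let $g_i\in\mathbb Z^{N_0}$ list the monomials of degree $d-1$ in the first half of row $i$.

The vector $g_i$ lies in any fixed subspace of dimension at most $N_0/2$ with probability $2^{-\Omega(n_0)}$. This is trivial for $d=1$. For $d>1$, the polynomials annihilating the subspace have at least $N_0/2$ distinct leading monomials in a graded order. We can choose $\Omega(n_0)$ of these with disjoint supports. Functions on the common zero set are spanned by the multilinear monomials divisible by none of the chosen ones. These form a fraction $(1-2^{1-d})^{\Omega(n_0)}$ of all multilinear monomials, which bounds the density of the zero set.

Put $r'=\min(s,\lceil N_0/2\rceil)$. Take $\ell=\lfloor s/r'\rfloor$ disjoint groups of $r'$ rows in the support of $u$. Except with probability $2^{-\Omega(n_0s)}$, at most a quarter of their vectors $g_i$ lie in the span of earlier vectors of the same group. Then $\ell'=\lceil\ell/2\rceil$ groups each contain at least $r'/2$ linearly independent vectors.

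For linearly independent integer vectors $u_ig_i$ and uniform $\theta$ on the torus, the phases $\langle\theta,u_ig_i\rangle$ are independent and uniform. By Fourier inversion and Hölder's inequality, a column $z$ in the second half satisfies $\sum_iz_iu_ig_i=0$ with probability at most

$$\Big(\int_0^1|\cos2\pi\theta|^{\ell'}d\theta\Big)^{r'/2}\le(2\ell')^{-\Omega(r')}.$$

These columns are independent. The claim follows because $r'=\Theta(r)$, $\ell'=\Theta(s/r)$ and $r\log(2s/r)=O(s)$. ∎

For an integer $\Lambda\in[\Lambda_0,\log m]$, put $n_\Lambda=\lfloor n/\Lambda^{30}\rfloor$. Call a set $W$ of $n_\Lambda$ columns *$\Lambda$-good* if both of the following hold.

- The map $\Phi_{X_W}$ has no nonzero integer kernel vector with entries bounded by $\Lambda^{50}$ and weight at most $\Lambda^{50}2^{-\Lambda}m$.
- The corresponding map for $k$-sets has no nonzero kernel vector in $\{0,\pm1\}^m$.

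**Lemma 4 (Injectivity).** *Let $m=\lfloor(1-\varepsilon)m^*\rfloor$. With high probability, every set $U$ of at least $(1-\eta)n$ columns has two properties.*

*(i) The map $\Phi_{X_U}$ is injective on $\{\pm1\}^m$.*

*(ii) For every $\Lambda\in[\Lambda_0,\log m]$, at least half of the $n_\Lambda$-subsets of $U$ are $\Lambda$-good.*

*Proof.* Fix $W$ of size $n_0=n_\Lambda$, and sum Lemma 3 over the forbidden vectors, with $d=k-1$ or $d=k$.

For weights $s\le\sqrt n\,n_0^{d-1}$, the exponent is $\Omega(n_0\max(1,s/\sqrt n))$. This dominates the logarithm $O(s\log n)$ of the number of vectors. When $d=k$, it covers all weights.

For larger weights and $d=k-1$, the exponent is $\Omega(m\Lambda^{-30(k-1)})$. The logarithm of the number of vectors is $O(m\Lambda^{51}2^{-\Lambda})$, which is much smaller for $\Lambda\ge\Lambda_0$.

So $W$ fails to be good with probability at most $2^{-cn_\Lambda}$, where $c>0$ does not depend on $\eta$ or $\Lambda$. By Markov's inequality, with high probability the fraction of such sets is at most $2^{-cn_\Lambda/2}$ for every $\Lambda$. Each $U$ contains at least a fraction $(1-2\eta)^{n_\Lambda}$ of all $n_\Lambda$-sets. This gives (ii) for small $\eta$.

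For (i), fix $U$. The same calculation excludes kernel vectors in $\{0,\pm1\}^m$ of weight at most $\beta m$, for a small constant $\beta$. Lemma 2(i) excludes the rest, since $b\binom{|U|}{k-1}\ge2m$ and $\log3<2$. The failure probability is $2^{-\Omega(n)}$. For small $\eta$ it survives a union bound over the at most $2^{h(\eta)n}$ sets $U$. ∎

**Lemma 5 (Rigidity of the cube).** *Let $x,y\in\{\pm1\}^t$ and $Z,V$ be random. Let $\Phi,\Psi$ be linear maps determined by $Z$, and let $\delta\in[0,1]$. Suppose that:*

- *$\Phi x-\Psi y$ is determined by $(Z,V)$;*
- *$x$ has deficiency at most $\delta t$ given $(Z,V)$;*
- *$H(s\mid\Phi s,Z)\le\delta t$ for every random $s$, independent of $Z$, with values in $\{\pm1\}^t$ or with values in $\{0,\pm2\}^t$.*

*Then some matching $\pi$, determined by $Z$ alone, satisfies $\mathbb E|x-\pi y|=O(\delta^{1/3}t)$.*

*Proof.* By (F2), couple $x$ to a uniform $u$ independent of $(Z,V)$. By (F1), $H(u-x)=O(\delta_1t)$, where $\delta_1=\delta^{0.4}$. The vector $\Phi u$ is determined by $(Z,V,y,u-x)$, so

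$$t=H(u\mid Z,V)\le H(y\mid Z)+O(\delta_1t).\tag{2}$$

Independently of $Z$, take uniform vectors $u^1,u^2$ whose coordinates agree independently with probability $3/5$. For $j=1,2$, independently draw $(V^j,x^j,y^j)$ from the law of $(V,x,y)$ given $Z$ and $u=u^j$. The pair $(u^1,u^2)$ is independent of $(Z,V^1,V^2)$. The argument for (2), applied to the sum, gives

$$H(u^1+u^2)\le H(y^1+y^2)+O(\delta_1t).$$

Put $g(p)=h(p)+p$. The left side equals $g(3/5)t$. If $p$ is the average probability that $y^1_l=y^2_l$, then (F1) gives $H(y^1+y^2)\le g(p)t$. Since $g$ is concave and $g'(3/5)>0$, we obtain $p\ge3/5-O(\delta_1)$.

Let $\varphi_l(u)=\mathbb E[y_l\mid u,Z]$. Let $W_j$ be its Fourier weight in degree $j$, averaged over $l$ and $Z$. By (2) and Pinsker's inequality, $W_0=O(\delta_1)$. Also,

$$\tfrac15-O(\delta_1)\le2p-1=\sum_j5^{-j}W_j\le W_0+\tfrac15W_1+\tfrac1{25}(1-W_1).$$

Thus $W_1=1-O(\delta_1)$.

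If a particular $\varphi_l$ has weight $1-\zeta$ in degree one, then $\mathbb E(1-|\varphi_l|)\le\zeta$, and its sign has weight at least $1-4\zeta$ in degree one. By (F3), there are signs and indices $\sigma(l)$, determined by $Z$, such that $y_l\ne\pm u_{\sigma(l)}$ for an expected $O(\delta_1t)$ values of $l$.

Consequently $H(y\mid Z)\le\mathbb E|\operatorname{im}\sigma|+O(\delta^{1/3}t)$. By (2), we can make $\sigma$ a permutation by changing an expected $O(\delta^{1/3}t)$ of its values. Together with $\mathbb E|u-x|\le\sqrt\delta\,t$, this proves the lemma. ∎

### A.4 Main Proof

#### Step 1: The Marginals Leave Little Entropy

We prove a more general statement by induction. For $1\le d\le k$, a *system of depth $d$* is a uniform table with $m=\Theta(n^{k-1}\log n)$ rows and two kinds of columns. There is a hidden block $X$ of $n$ columns. There are also $k-d$ public blocks of $\Theta(n)$ columns each, together denoted $F$.

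The statistic $T$ lists the sums $T_S$ for sets $S$ with $d$ hidden columns and one column from each public block. If there are $N$ such sets, the *load* is $mn/(bN)$. Put

$$P=(T,F),\qquad Q(m,n)=H(X\mid P).$$

**Claim.** *If the load stays below a constant less than one, then $Q(m,n)=o(mn)$.*

Appending a hidden column $w$ appends $\Phi w$ to $T$. Here $\Phi$ uses the $N'\sim dN/n$ sets with $d-1$ hidden columns and one column from each public block. The load assumption gives a constant $\gamma>0$ with

$$(1+\gamma)dm\le bN'=O(m).\tag{3}$$

For $d=1$, the map $\Phi$ depends only on $F$, and Lemma 2(ii) applies to each hidden column. Now let $d\ge2$, and assume the claim at depth $d-1$.

*Making block sums nearly independent.* Fix a large integer $M$, and suppose that $M$ divides $m$. Constants in $O(\cdot)$ below do not depend on $M$, while $o(\cdot)$ is taken with $M$ fixed.

Split the rows into equal groups $J_1,\dots,J_M$. Take independent uniform columns $w^0,\dots,w^{d-1}$, and set

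$$B_{l,j}=\Phi(w^l\mathbf 1_{J_j}).$$

These variables are independent given $(X,F)$. Any sum of them over distinct groups has integer coordinates of variance at most $m$. Its entropy is therefore at most $(1+o(1))bN'=O(m)$.

Let $\Pi_\ell$ consist of $\ell$ further copies of the family $(B_{l,j})$, made from fresh columns and the same table. Let $B$ be one member of the original family, and $B'$ any collection of its other members. Replacing $B'$ by its next copy shows that

$$I(B;B'\mid P,\Pi_\ell)\le I(B;\Pi_{\ell+1}\mid P,\Pi_\ell).$$

The right sides sum over $\ell$ to at most $H(B)$. By the chain rule, we can therefore fix $\ell\le\sqrt n$ such that

$$\sum_{l,j}H'(B_{l,j})-H'\big((B_{l,j})_{l,j}\big)=o(m),\tag{4}$$

where $H'$ denotes entropy given $(P,\Pi_\ell)$. Note that $H(\Pi_\ell)=o(mn)$.

Let $r(t)$ be the $H'$-entropy of a sum of $t$ members from distinct groups. By symmetry it depends only on $t$. By (4), $r(t)\ge r(1)-o(m)$. Since $r=O(m)$, there is a power of two $t\le\sqrt M$ with

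$$r(2t)\le r(t)+\xi,\qquad\xi=O(m/\log M).\tag{5}$$

*Dilation adds little entropy.* Choose disjoint row sets $I_l,I_l'$ for $0\le l<d$, each a union of $t$ groups. Put

$$A_l=\Phi(w^l\mathbf 1_{I_l}),\qquad A_l'=\Phi(w^l\mathbf 1_{I_l'}),\qquad V=\sum_l2^l(A_l+A_l').$$

We show that

$$H'(V)\le r(t)+O(\xi)+o(m).\tag{6}$$

For a subspace $E\subseteq\mathbb R^{2d}$, consider all combinations $\sum_l(c_lA_l+c_l'A_l')$ with coefficient vector in $E$. Define the *excess* of $E$ as their joint $H'$-entropy minus $r(t)\dim E$.

Every excess is at least $-o(m)$, as we see by completing a basis of $E$ with coordinate vectors and using (4). By submodularity of entropy, the excess of an intersection is then at most the sum of the excesses plus $o(m)$.

The line defining $V$ is the intersection of the $2d-1$ hyperplanes $c_l=c_l'$ and $c_{l+1}=c_l+c_l'$. Each hyperplane has a basis consisting of coordinate vectors and at most two sums of two coordinate vectors. By (5), its excess is at most $2\xi$. This proves (6).

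*The entropy of a new column.* We have $\sum_l2^l\Phi w^l-V=\Phi u$, where

$$u=\sum_l2^lw^l\mathbf 1_{(I_l\cup I_l')^c}.$$

The vector $u$ determines all the signs used to form it. It is therefore uniform on $2^{dm(1-2t/M)}$ values. By (3) and Lemma 2(ii),

$$H'(\Phi u)\ge H(\Phi u\mid X,F)\ge dm-O(m/\sqrt M)-o(m).$$

Now condition on all the $B_{l,j}$ that do not occur in $A_0,\dots,A_{d-1}$. This fixes $\Phi u$ and each $\Phi w^l-A_l$. Hence (4) gives

$$H'(\Phi w^0,\dots,\Phi w^{d-1}\mid\Phi u)\ge d\,r(t)-o(m).$$

Adding these two bounds gives a lower bound on $H'(\Phi w^0,\dots,\Phi w^{d-1},V)$. That entropy is at most $d\,H(\Phi w\mid P)+H'(V)$, where $w$ is a fresh uniform column. Using (6), we obtain

$$d\,H(\Phi w\mid P)\ge dm+(d-1)r(1)-O(m/\log M)-o(m).\tag{7}$$

*Using the induction hypothesis.* Let $X'$ consist of the hidden rows in $J_1$. On these rows, add a public block of $n'=\lfloor n/(dM)\rfloor$ fresh columns. This gives a system of depth $d-1$ with $n'N'$ statistics. Its load is asymptotic to $dm/(bN')$, which is below one by (3).

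Its statistic and public columns therefore determine $X'$ up to $o(mn)$ bits. That statistic consists of $n'$ copies of $B_{0,1}$, so

$$H(X'\mid P)\le H'(X')+o(mn)\le n'r(1)+o(mn).$$

The chain rule gives the identities

$$H(X'\mid P)=Q(m,n)-Q(m-m/M,n),$$

$$Q(m,n+1)-Q(m,n)=m-H(\Phi w\mid P).$$

Substituting in (7) yields

$$Q(m,n+1)-Q(m,n)\le-\frac{(d-1)M}{n}\big[Q(m,n)-Q(m-m/M,n)\big]+O\Big(\frac m{\log M}\Big)+o(m).\tag{8}$$

*Integrating the inequality.* Keep the public widths fixed while varying the numbers of rows and hidden columns. One row changes $Q$ by at most $n$, and one hidden column changes it by $O(m)$. Every subsequence thus has a further subsequence on which

$$\frac{Q(\lfloor\mu m\rfloor,\lfloor\nu n\rfloor)}{mn}\longrightarrow q(\mu,\nu)$$

uniformly on $[0,1]^2$. The limit is Lipschitz and satisfies $0\le q\le\mu\nu$. Rounding row counts to multiples of $M$ does not affect it.

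The load at $(\mu,\nu)$ is asymptotically $\mu/\nu^{d-1}$ times the original load. Inequality (8) holds along every sequence of admissible systems, so it holds uniformly on compact subsets of the region $0<\mu<\nu^{d-1}$. Sum it over a short interval of column counts and pass to the limit. Then shrink the interval and let $M\to\infty$. At every point of this region where $q$ is differentiable, we get

$$\nu\,\partial_\nu q+(d-1)\mu\,\partial_\mu q\le0.$$

By the theorems of Rademacher and Fubini, $q$ is nonincreasing in $\nu$ along the curve $\mu=\kappa\nu^{d-1}$ for almost every $\kappa\in(0,1)$. It vanishes at the origin, so it vanishes on these curves. Continuity gives $q(1,1)=0$, proving the claim.

#### Step 2: Every Competing Table Is a Near Copy

We return to $m=\lfloor(1-\varepsilon)m^*\rfloor$. Among the tables with $T_k(Y)=T_k(X)$, let $Y$ maximize the number of flips under its best matching. We show that this number is $o(mn)$ with high probability.

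Permute the columns of both tables by one uniformly random permutation. Let $W$ be the first $\lceil(1-\eta)n\rceil$ columns, and put $Z=(X_W,Y_W)$. For small $\eta$, the load of $X_W$ at depth $k$ stays below one. Since $Y_W$ determines $T_k(X_W)$, Step 1 gives

$$H(Z)\le m|W|+o(mn).$$

The remaining columns of $X$ therefore have total deficiency $o(mn)$ given $Z$. They are exchangeable, so each has deficiency $o(m)$.

Apply Lemma 5 to (1), with $V$ constant and $\delta=o(1)$. Its third hypothesis follows from Lemma 2(ii), because $b\binom{|W|}{k-1}\ge2m$ and $\log3<2$. We get one matching with an expected $o(m)$ flips in each column outside $W$.

These columns form a uniformly random subset of linear size. For any row of $X$ and any signed row of $Y$, the fraction of disagreements on this subset is within $n^{-1/4}$ of the fraction on all columns, except with probability $e^{-\Omega(\sqrt n)}$. This is Hoeffding's inequality for sampling without replacement. A union bound over the $2m^2$ pairs shows that the matching has $o(mn)$ flips overall, with high probability.

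#### Step 3: Halving the Number of Flips

**Claim.** *With high probability, the following holds for every integer $\Lambda\ge\Lambda_0$ with $f:=2^{-\Lambda}m\ge(\log m)^{30}$, and every $U$ with $|U|\ge(1-\eta)n$. Suppose that $T_k(Y)=T_k(X)$ and some matching has at most $f$ flips in each column of $U$. Then some matching has at most $f/2$ flips in all but $n/\Lambda^2$ columns of $U$.*

Fix $\Lambda$ and $U$. Let $\mathcal E$ be the event that Lemma 4(ii) holds but the assertion fails for this pair. It suffices to show that $\Pr[\mathcal E]\le2^{-2n}$, so suppose otherwise. Constants in this step do not depend on $\Lambda$.

*A nearly uniform column.* Condition on $\mathcal E$ and choose a violating $Y$. Reorder its rows so that its matching is a diagonal sign matrix $\Sigma$. If $k$ is even, negating rows preserves $T_k$, so we take $\Sigma$ to be the identity.

Order the columns of $U$ at random, conditioned on the first $n_\Lambda$ forming a $\Lambda$-good set $W$. The reordered table $X_U$ has deficiency at most $2n+1$. Put $Z=(X_W,Y_W,\Sigma)$.

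The table $Y_W$ and the positions of its flips determine $\Sigma X_W$. If $k$ is odd, the equation $T_k(X_W)=T_k(Y_W)$ then determines $\Sigma$, by the second condition in the definition of a good set. For either parity,

$$H(Z)\le mn_\Lambda+O(n_\Lambda f\Lambda).$$

Let $x$ and $y$ be the next columns of $X$ and $\Sigma Y$. By exchangeability, the deficiency of $x$ given $Z$ is at most

$$\Delta=O(1+f\Lambda^{-29})=O(f\Lambda^{-29}).$$

Write

$$a=y-x,\qquad\Phi=\Phi_{X_W},\qquad\Psi=\Phi_{Y_W}\Sigma,\qquad G=\Phi-\Psi.$$

Then $|a|\le f$, and (1) gives $\Phi x=\Psi y$ and $Gy=\Phi a$. Since $W$ is good, $Z$ and $y$ determine $a$, and hence $x$. So $y$ also has deficiency at most $\Delta$ given $Z$.

*The map $G$ takes few values.* Let $D=D(Z)$ be the largest size of a row set $I$ that supports no nonzero $\{0,\pm1\}$-vector in the kernel of $G$. For such a set, $y_I$ is determined by $(Z,a,y_{I^c})$. Therefore

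$$\mathbb ED\le\Delta+H(a)=O(f\Lambda).$$

For each value of $G$ on $\{0,1\}^m$, keep its lexicographically least preimage. Let $v$ be a $\{0,\pm1\}$ kernel vector whose first nonzero entry is positive. No kept vector $w$ can equal $1$ wherever $v=1$ and $0$ wherever $v=-1$, since $w-v$ would be a smaller preimage. So the kept vectors shatter no set larger than $D$.

By (F5) and Jensen's inequality, $\mathbb E\log|G(\{0,1\}^m)|=O(f\Lambda^2)$. Shifting and expanding in binary shows that every random integer vector $z\in[-K,K]^m$, with $K\ge1$, satisfies

$$H(Gz\mid Z)=O(f\Lambda^2\log2K).\tag{9}$$

*The flips concentrate on few rows.* Put $p_i=\Pr[a_i\ne0\mid Z]$ and

$$L(t)=\mathbb E\sum_{i:\,p_i\le1/(4t)}p_i.$$

For an integer $1\le t\le\Lambda^{20}$, take $t$ independent copies $(y^j,a^j)$ given $Z$. Let $s=\sum_{j=1}^tj\,a^j$. Because $W$ is good, $s$ is determined by $Z$ and $\Phi s=G(\sum_jj\,y^j)$. By (9),

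$$H(s\mid Z)=O(f\Lambda^2\log\Lambda).$$

For each row with $p_i\le1/(4t)$, guess $y_i^j=\pm1$ whenever $s_i=\pm2j$ with $1\le j\le t$. A correct guess is made if exactly one copy flips row $i$. This has probability at least $\frac34tp_i$. A wrong guess requires two copies to flip it. This has probability at most $\frac18tp_i$.

Consider the product law that gives probability $3/4$ to each guessed value and is uniform on all other entries. Entropy is at most cross-entropy against this law, so

$$H(y^1,\dots,y^t\mid s,Z)\le tm-\big(\tfrac34\log\tfrac32-\tfrac18\big)tL(t)\le tm-\tfrac14tL(t).$$

The left side is at least $t(m-\Delta)-H(s\mid Z)$. For large $\Lambda_0$, it follows that

$$L(t)\le f\Lambda^3/t.\tag{10}$$

Let $t_0$ be the largest power of two not exceeding $\Lambda^{20}$, and set $R=\{i:p_i>1/(4t_0)\}$. Always $|R|\le4t_0f$. At most $4f$ rows have $p_i>1/4$, and an expected number at most $8tL(t)$ have $1/(8t)<p_i\le1/(4t)$. Summing over powers of two and using (10) gives

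$$\mathbb E|R|\le f\Lambda^4,\qquad\mathbb E|a_{R^c}|=L(t_0)\le2f\Lambda^{-17}.$$

*Matching these rows again.* Put $V=(x_{R^c},a_{R^c})$. By (F1), the expected deficiency of $x_R$ given $(Z,V)$ is at most

$$\Delta+H(a_{R^c}\mid Z)=O(f\Lambda^{-16}).$$

For each value of $Z$, apply Lemma 5 to $x_R,y_R$ and the restrictions of $\Phi,\Psi$ to $R$. The first hypothesis follows from $\Phi x=\Psi y$. The third holds with zero entropy, because $W$ is good.

Use the resulting matching on $R$, and keep the old one elsewhere. By Hölder's inequality over $Z$, the expected number of flips in each column of $U\setminus W$ is at most

$$O\big((f\Lambda^{-16})^{1/3}(f\Lambda^4)^{2/3}\big)+2f\Lambda^{-17}=O(f\Lambda^{-8/3}).$$

The expected number of columns of $U$ with more than $f/2$ flips is thus at most $n_\Lambda+O(n\Lambda^{-8/3})<n/\Lambda^2$. This contradicts the choice of $Y$ and proves the claim.

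#### Step 4: Removing the Last Flips

Let $Y$ be any table with the same $k$-way marginals as $X$. By Step 2, some matching has at most $2^{-\Lambda_0}m$ flips in all but $o(n)$ columns. Apply Step 3 for $\Lambda=\Lambda_0,\Lambda_0+1,\dots$. Since $\sum_{\Lambda\ge\Lambda_0}\Lambda^{-2}<\eta/4$, we reach a matching $\pi$ and a set $U$ of at least $(1-\eta/2)n$ columns, each with at most $f=(\log m)^{30}$ flips.

Let $x_j,y_j$ be the columns of $X$ and $\pi Y$, and put $a_j=y_j-x_j$. Matchings preserve inner products between columns, so

$$\langle a_l,x_j\rangle=-\langle y_l,a_j\rangle.\tag{11}$$

For $j\in U$ there are at most $K=(3m)^f$ possibilities for $a_j$.

*The flips have low rank.* Put $r=\lceil n^{1/4}\rceil$. Fix $r$ column indices $l$ and linearly independent candidates $a_l$, and condition on those columns of $X$. Another column $x_j$ satisfies the $r$ equations (11), for some candidate $a_j$, with probability at most $K2^{-r}$. At least $n/2$ other columns must do so. The probability that any such configuration exists is at most

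$$(nK)^r\,2^n(K2^{-r})^{n/2}=o(1).$$

Hence $(a_j)_{j\in U}$ has rank below $r$. All flips in $U$ then lie in a set $R$ of at most $rf\le n^{1/3}$ rows.

*Few rows are determined by their Gram matrix.* With high probability, for every set $R$ of at most $n^{1/3}$ rows, no nonzero multilinear polynomial of degree at most two in those rows vanishes on $0.9n$ columns of $X$.

Indeed, the monomial vectors of such columns would span a proper subspace, with a basis of at most $n^{2/3}$ columns. Given those columns, each other column falls in the subspace with probability at most $3/4$. This holds because a nonzero multilinear polynomial of degree at most two is nonzero on at least a quarter of the cube. A Chernoff bound gives probability $2^{-\Omega(n)}$, and there are only $2^{o(n)}$ choices of rows and basis columns.

The restrictions of $X$ and $\pi Y$ to $R\times U$ have the same column Gram matrix, and hence the same row space. By the property just proved, the restricted rows of $X$ are linearly independent. If a combination of them with coefficients $c$ is a sign vector, then the multilinear reduction of $\langle c,z\rangle^2-1$ must be zero. This forces $c$ to be a signed coordinate vector. The two restrictions therefore differ by a signed row permutation.

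*Signs and remaining columns.* After reordering the original $Y$, we now have $Y_U=\operatorname{diag}(\sigma)X_U$ for a sign vector $\sigma$. Fix $j\in U$, and let $\Phi=\Phi_{X_{U\setminus\{j\}}}$. With products taken entrywise, the marginals of orders $k-1$ and $k$ give

$$\Phi(\sigma^{k-1})=\Phi(\mathbf 1),\qquad\Phi(\sigma^kx_j)=\Phi(x_j).$$

By Lemma 4(i), $\sigma^{k-1}=\sigma^k=\mathbf 1$, so $\sigma=\mathbf 1$.

Equation (1) and Lemma 4(i) now force equality in every column outside $U$. This last deduction is deterministic, so it applies equally to arbitrary appended columns. Part (a) is proved.

#### Step 5: Above the Threshold

Adding independent rows preserves non-identifiability and cannot increase either mutual information in (b). We may therefore take $m=\lceil(1+\varepsilon)m^*\rceil$. Each sum $T_S$ has variance at most $m$, so

$$H(T)\le(1+o(1))m^*n.$$

Fix a small $\gamma>0$, and put $m_1=\lfloor(1-\gamma)m^*\rfloor$. Given the first $m-m_1$ rows, Step 1 shows that $T$ has entropy at least $m_1n-o(mn)$. The information that $T$ gives about those first rows is thus at most $(\gamma+o(1))m^*n$.

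The rows are independent and exchangeable. So the information about any one of them is at most $(\gamma/\varepsilon+o(1))n$. Letting $\gamma\to0$ proves the first bound in (b).

Whenever $X$ is identifiable, $T$ confines its first row to a list of $m$ vectors. Hence

$$\Pr[X\text{ is }k\text{-identifiable}]\,(n-\log m)-1\le o(n),$$

and this probability tends to zero.

Finally, append $\lfloor\gamma n\rfloor$ uniform columns, with $\gamma>0$ small enough that $m$ stays above the new threshold by a constant factor. Let $T^+$ be the enlarged marginals. By column symmetry, the terms

$$I(X_{1j};T^+\mid X_{11},\dots,X_{1,j-1})$$

are nondecreasing in $j$. Their sum is $o(n)$ by the first bound, so the term at $j=n$ is $o(1)$. Since $T$ is a function of $T^+$, the second bound in (b) follows. ∎
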